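# The Worst-Case Price of Sample Reuse in Exact Total Variation Trust Region Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Proximal Policy Optimization (GePPO) reuses data from the last $M$ policies, and its analysis shows that the policy can then travel farther per sample in total variation distance. We determine how much of this motion becomes reward in the worst case. We study the exact tabular trust region update that GePPO approximates, with radius $\delta$, discount rate $\gamma$, and an initial distribution of full support. Let $m$ be the mean age of the data, where fresh data has age one. As $M\delta$, $M(1-\gamma)$ and $\eta$ tend to zero, the worst-case number of updates needed to reach relative error $\eta$ is
$$(1+o(1))\,\frac{m}{(1-\gamma)\delta}\,\ln\frac1\eta .$$
The lower bound uses MDPs whose size grows with the number of updates. The factor $m$ reverses the comparison with on-policy learning. In this limit, under GePPO's own calibration and sample accounting, every admissible weighting of past policies needs strictly more samples than the on-policy update whenever the on-policy batch consists of at least two minimal batches. In the same model, measuring the radius on the current state distribution removes the factor $m$ and keeps the same bound on performance loss.

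## 1 Introduction

On-policy methods such as Proximal Policy Optimization (PPO) [3] discard their data after each update. Queeney, Paschalidis and Cassandras [1] showed how to keep it. Their algorithm, GePPO, averages both the surrogate objective and a total variation trust region over the state distributions of recent policies. A generalized policy improvement bound then indicates how much the radius should shrink to compensate for old data.

Their case for sample efficiency compares speeds. Suppose that an accurate update requires $B$ batches of data. GePPO updates after every batch, so it updates $B$ times as often as PPO. Its radius is smaller by the mean age $m$ of the data. The policy therefore travels $B/m$ times as far per sample, and this ratio exceeds one for suitable weights.

It is natural to try to strengthen this statement about distance into a guarantee of faster convergence. We show that this is impossible, even with exact advantages and exact optimization. Old data has a second cost: the radius can be spent on states that the current policy has already left. In the worst case this loses another factor of $m$, so the ratio $B/m$ becomes $B/m^2$.

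All of our results concern exact tabular updates with an initial distribution of full support. Our main contributions are the following:

1. We prove a linear convergence bound for every weighting of past policies. It does not depend on the number of states or actions, or on a distribution mismatch coefficient.
2. We construct MDPs that match this bound, including its leading constant, when $M\delta$ and $M(1-\gamma)$ are small. For $\gamma\ge4/5$ and $M\delta\le1/3$, we determine the complexity up to universal constants, including for windows longer than the horizon.
3. In the limit of small radius, long horizon and high accuracy, we show that $B/m^2<1$ for every integer $B\ge2$ and all weights that preserve the effective sample size. We also give a modified update that attains $B/m$.

The effect is present at ordinary parameter values. With those used in the experiments of [1], and at high accuracy, there are MDPs on which the exact update with reuse needs more than $1.5$ times as many samples as the exact on-policy update.

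## 2 Related work

**Policy improvement with sample reuse.** Policy improvement bounds originate with Kakade and Langford [4] and were refined in [5, 6]. They were extended to mixtures of past policies in [1]. The follow-up [2] states the trust region update that we analyze, and optimizes its weights for effective sample size and distance traveled. It also notes that improving these two quantities does not guarantee better performance. Our results quantify that gap.

Recent variants give further one-step bounds [7], including bounds for stale advantages and the balance heuristic [8]. Montenegro et al. [9] prove that trajectory reuse accelerates a stochastic gradient method toward stationary points. Their method has no averaged trust region, so there is no conflict with our lower bound. We know of no earlier matching bounds on how the weights of past policies affect the convergence of the update in [1, 2].

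**Convergence of exact policy optimization.** Linear rates are known for Frank–Wolfe and mirror descent updates with suitable step sizes [11, 12, 13]. Johnson et al. [13] show that the rate $\gamma^k$ is optimal for policy mirror descent, using a chain along which improvement advances one state per iteration. We use such a chain as a clock.

The closest analysis is that of Song et al. [10], who study on-policy Wasserstein trust regions, of which total variation is a special case. They derive the Lagrangian form of the update, prove monotonic improvement, and prove convergence for prescribed decaying multipliers. The first part of our Lemma 2 adapts their approach. In our setting the multiplier is determined by a fixed radius measured on old states, and the main task is to control it.

## 3 Preliminaries

**Reinforcement learning framework.** We consider a finite MDP with transition kernel $P$, discount rate $\gamma\in(0,1)$, and initial distribution $\rho_0$. Throughout, $\rho_0(s)>0$ for every state. We write $h=1-\gamma$ and $H=1/h$.

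A policy $\pi$ has return $J(\pi)$, value functions $V^\pi$ and $Q^\pi$, advantage function $A^\pi=Q^\pi-V^\pi$, and normalized discounted state distribution $d^\pi$. Optimal values are denoted by $J^*$ and $V^*$. For a sequence of policies, we set
$$G_k=J^*-J(\pi_k),\qquad \Delta_k=\|V^*-V^{\pi_k}\|_\infty ,$$
so that $G_k\le\Delta_k$. We use the following identity.

**Lemma 1** (Kakade and Langford [4]). *For any policies $\pi$ and $\pi'$,*
$$J(\pi')-J(\pi)=\frac1h\,\mathbb E_{s\sim d^{\pi'}}\mathbb E_{a\sim\pi'(\cdot\mid s)}\left[A^\pi(s,a)\right].$$

**Policy weights.** Let $\nu$ be a distribution on $\{0,\dots,M-1\}$, and define
$$\bar\nu_j=\sum_{i\ge j}\nu_i,\qquad m=\mathbb E_{i\sim\nu}[i+1]=\sum_{j\ge0}\bar\nu_j,\qquad m_x=\mathbb E_{i\sim\nu}[\min(i+1,x)].$$
For an integer $x\ge 1$ we have $m_x=\sum_{j<x}\bar\nu_j$. The state distribution of the data at update $k$ is
$$\mu_k=\sum_i\nu_i\,d^{\pi_{k-i}},$$
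with the convention that $\pi_j=\pi_0$ for $j<0$.

**Generalized trust region update.** Clipping and the adaptive learning rate in GePPO are designed to approximate the following update [2, Definition 2].

**Definition 1.** Given a radius $\delta>0$, the policy $\pi_{k+1}$ is any solution of
$$\max_\pi\ \mathbb E_{s\sim\mu_k}\mathbb E_{a\sim\pi(\cdot\mid s)}\left[A^{\pi_k}(s,a)\right]\quad\text{s.t.}\quad \mathbb E_{s\sim\mu_k}\left[\operatorname{TV}(\pi,\pi_k)(s)\right]\le\delta .\tag{1}$$

The objective equals the importance-weighted surrogate of [1] whenever the past policies cover the support of $\pi$. Setting $M=1$ gives the on-policy update.

For fixed $\gamma$, $\nu$ and $\delta$, let $K(\eta)$ be the smallest $K$ such that $G_K\le\eta\Delta_0$ for every finite MDP, every initial policy, and every choice of solutions in (1).

## 4 Generalized convergence bound

We begin with a single update. Define
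$$f_k(s)=\mathbb E_{a\sim\pi_{k+1}(\cdot\mid s)}[A^{\pi_k}(s,a)],\qquad v_k(s)=\operatorname{TV}(\pi_{k+1},\pi_k)(s).$$
Let $\lambda_k\ge0$ be a Lagrange multiplier for (1). We also use a number $p_k\in[0,1]$, defined in the Appendix. It is the discounted probability that $\pi_k$ and $\pi_{k+1}$ ever choose different actions when they are maximally coupled.

**Lemma 2.** *Every update satisfies*
$$V^{\pi_{k+1}}-V^{\pi_k}\ge f_k\ge\lambda_kv_k,\qquad \Delta_{k+1}\le\min\{\Delta_k,\ \gamma\Delta_k+\lambda_k\},\qquad G_k-G_{k+1}\ge\lambda_kp_k .$$

*Proof.* See the Appendix. ∎

A small multiplier makes the update nearly as effective as policy iteration. A large multiplier improves the return, provided that $p_k$ is not small. With sample reuse, an individual $p_k$ can be tiny even though the entire radius is used. However, this requires trajectories to have changed during earlier updates.

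**Lemma 3.** *Let $q_j=(d^{\pi_j}-d^{\pi_{j+1}})_+$, and set $p_j=0$ for $j<0$. Then $\|q_j\|_1\le\gamma p_j$, and*
$$\langle\mu_k,v_k\rangle\le p_k+\sum_{j=1}^{M-1}\bar\nu_j\langle q_{k-j},v_k\rangle\le\sum_{j=0}^{M-1}\bar\nu_j\,p_{k-j}.$$

*Proof.* See the Appendix. ∎

Thus one change in trajectories can be charged to the radius up to $m$ times. This gives the following rate.

**Theorem 1** (Generalized Convergence Bound). *For every finite MDP with $\rho_0>0$, all weights $\nu$, and every $\delta>0$, the updates (1) satisfy*
$$G_K\le\Delta_0\exp\left(-\frac{(1-\gamma)\,\delta K}{m+M\delta}\right).$$

*Proof.* By Lemma 2, a combination of $G_k$ and $\Delta_k$ contracts at a rate governed by $p_k$. By Lemma 3, the average of $p_k$ is about $\delta/m$ or more. See the Appendix for the full argument. ∎

When the window exceeds the horizon, a second limit applies. A state can make only $O(H)$ large improvements before the error halves.

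**Theorem 2.** *If in addition $M\delta\le1$, then $\Delta_k$ is at least halved within every $40Hm_H/\delta$ updates.*

*Proof.* See the Appendix. ∎

## 5 Matching lower bound

We now show that the repeated charging in Lemma 3 can continue for arbitrarily many updates.

**Theorem 3** (Lower Bound). *Let $\gamma\ge4/5$ and $M\delta\le1/3$, and let $\nu$ be arbitrary. For an integer $1\le W\le\min\{M,H/5\}$, define*
$$R=\left\lfloor\big(1-3Wh\big)\Big(1-\frac{(W-1)\delta}{2}\Big)\frac{m_W}{\delta}\right\rfloor .$$
*For every $K\ge1$ there exist an MDP with $O((K+R)W)$ states, rewards in $[-1,0]$ and $\rho_0>0$, and an initial policy with $\Delta_0=1$, with the following properties. Each of the first $K$ problems (1) has a unique solution, each solution uses the full radius, and*
$$G_K\ge\tfrac18\,\gamma^{K/R}.$$

*Proof.* See the Appendix. We describe the idea below. ∎

**Spending the radius on abandoned states.** Most of the initial mass is divided among $R$ roots. Each root leads through a short path to a *decoy* state, where trajectories spend most of their time. At each update, one root switches to a slightly better path. Its old decoy is abandoned but remains in the data.

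That decoy then finds a better action at each of the next several updates. Together, these switches consume most of the radius and contribute almost nothing to the return. Only about $\delta/m_W$ of the initial mass makes progress per update.

**Keeping the decoys irrelevant.** An improving decoy would ordinarily attract its root back. We prevent this by placing *gates* along the path. They divide the decoy's improvement into small pieces, each with an advantage below the multiplier. A clock reveals all new actions at prescribed times, which lets the process repeat at geometrically decreasing scales.

The hard policies are deterministic, but this is not essential.

**Lemma 4.** *For the MDP in Theorem 3 there is a tolerance $\iota>0$ with the following property. Suppose that a run starts within $\iota$ of $\pi_0$, and that each update is feasible and optimal for (1) up to an additive error $\iota$. Then $G_K\ge\frac19\gamma^{K/R}$. In particular, this applies to sufficiently accurate runs whose policies have full support.*

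*Proof.* See the Appendix. ∎

Combining the bounds determines the worst-case complexity.

**Corollary 1.** *As $M\delta$, $M(1-\gamma)$ and $\eta$ tend to zero, uniformly in $\nu$,*
$$K(\eta)=(1+o(1))\,\frac{\mathbb E_{i\sim\nu}[i+1]}{(1-\gamma)\,\delta}\,\ln\frac1\eta .$$
*For all $\gamma\ge4/5$, $M\delta\le1/3$ and $\eta\le1/16$, with universal constants,*
$$K(\eta)=\Theta\left(\frac{H\;\mathbb E_{i\sim\nu}[\min(i+1,H)]}{\delta}\,\ln\frac1\eta\right).$$

*Proof.* See the Appendix. ∎

## 6 Algorithm

The lower bound exploits old states in the constraint. This suggests keeping them in the objective while choosing the step size from the current state distribution.

**Definition 2** (Fresh-Radius Update). Choose $\lambda\ge0$ and a maximizer $\pi_{k+1}$ of
$$\mathbb E_{s\sim\mu_k}\Big[\mathbb E_{a\sim\pi(\cdot\mid s)}[A^{\pi_k}(s,a)]-\lambda\operatorname{TV}(\pi,\pi_k)(s)\Big]$$
such that $\mathbb E_{s\sim d^{\pi_k}}[\operatorname{TV}(\pi_{k+1},\pi_k)(s)]\le\delta$, with equality if $\lambda>0$.

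The analogous change to GePPO would be to drive its adaptive learning rate with the total variation estimate from the newest batch alone.

**Theorem 4.** *For every finite MDP with $\rho_0>0$, the fresh-radius update exists. Its possible iterates are exactly those of (1) with $M=1$ and radius $\delta$. Moreover,*
$$J(\pi_{k+1})-J(\pi_k)\ge\frac1h\langle\mu_k,f_k\rangle-\frac{2\gamma\|f_k\|_\infty}{h^2}\,m\delta .\tag{2}$$

*Proof.* See the Appendix. ∎

With $\delta=\epsilon/(2m)$, the penalty in (2) is $\gamma\epsilon\|f_k\|_\infty/h^2$. This is the loss level that [1, Lemma 4] aims to preserve. The proof of (2) uses only the radius constraints, so it also holds when advantages are estimated and the maximization is inexact. In the exact tabular model, the role of the old data is only to supply the sample size required for the objective.

## 7 Sample efficiency analysis

**Sample accounting.** We follow [1, Section 7 and Appendix B], and treat an update as exact once its objective has an effective sample size of $Bn$.

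- The on-policy method uses radius $\epsilon/2$ and collects $Bn$ samples per update.
- A method with reuse uses radius $\epsilon/(2m)$ and collects $n$ samples per update. Its weights are *admissible* if $\sum_i\nu_i^2\le1/B$.

For the fresh-radius update, we also treat the scalar that sets the step size as exact, although only the newest batch is available to estimate it.

**Lemma 5.** *For every integer $B\ge2$, all admissible weights satisfy $m\ge\frac12+\frac{4B}9$ and $m^2>B$. There are admissible weights with $m/B\to4/9$ as $B\to\infty$.*

*Proof.* See the Appendix. ∎

**Distance traveled and convergence.** We can now compare worst-case sample counts.

**Theorem 5.** *Fix an integer $B\ge2$ and admissible weights, and let $\epsilon$, $1-\gamma$ and $\eta$ tend to zero. Divide each worst-case sample count for relative error $\eta$ by that of the on-policy update.*

1. *For the generalized update (1), the ratio tends to $m^2/B>\max\{1,\,16B/81\}$.*
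2. *For the fresh-radius update, the ratio tends to $m/B$. This exceeds $4/9$, and it can be made to approach $4/9$ as $B\to\infty$.*

*Proof.* Let $\Lambda=\frac{2n}{(1-\gamma)\epsilon}\ln\frac1\eta$. By Corollary 1 and Theorem 4, the on-policy, generalized and fresh-radius sample counts are asymptotic to $B\Lambda$, $m^2\Lambda$ and $m\Lambda$, respectively. The remaining claims follow from Lemma 5. ∎

For uniform weights with $M=B$, Theorem 2 of [1] shows that the policy travels faster by a factor of $2B/(B+1)$. The corresponding factor for worst-case convergence is $4B/(B+1)^2<1$. For uniform weights with $M=2B-1$, the policy travels at the on-policy speed, while worst-case convergence is $B$ times slower.

**Default parameters.** The experiments in [1] use $\gamma=0.995$, $\epsilon=0.2$, $n=1024$, $B=2$, $M=4$ and $m=2$. Table 1 evaluates Theorems 1 and 3 at these values.

*Table 1: Bounds on the coefficient of $\ln(1/\eta)$ in the worst-case sample count as $\eta\to0$, in millions.*

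| Update | $\delta$ | $R$ | Lower bound | Upper bound |
|---|---|---|---|---|
| On-policy | 0.10 | 9 | 3.67 | 4.51 |
| Generalized, Definition 1 | 0.05 | 34 | 6.94 | 9.02 |
| Fresh-radius, Definition 2 | 0.05 | 19 | 3.88 | 4.31 |

The on-policy upper bound also applies to the hard MDP for the generalized update. For small $\eta$, the two methods are therefore separated by a factor of more than $1.5$ on the same MDP from the same initial policy.

## 8 Conclusion

We have determined the worst-case cost of averaging a total variation trust region over past state distributions, for exact tabular updates with a small radius. For windows that are short relative to the horizon, the cost is the mean age of the data. This is enough to reverse the gain in distance traveled established for GePPO. Measuring the radius on current states recovers that gain in the same model.

These results have limits. They concern the update that GePPO approximates, and do not analyze clipped stochastic gradient ascent with neural networks. They are consistent with the theorems on distance and the experiments in [1]. The hard MDPs depend on the algorithm's parameters and on the number of updates, and we do not claim that they are typical. The lower bound also does not cover two other variants in [2], which use an adaptive radius or a separate constraint for each past policy. The rates of those variants, and the behavior of the fresh-radius update under sampling noise, are not settled here.

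# Appendix

## A Proofs

### A.1 Proof of Lemma 2

Problem (1) is convex, and $\pi_k$ is strictly feasible. Hence there is a multiplier $\lambda_k\ge0$ such that $\pi_{k+1}$ maximizes the Lagrangian, and $\langle\mu_k,v_k\rangle=\delta$ whenever $\lambda_k>0$. Since $\mu_k>0$, at every state the distribution $\pi_{k+1}(\cdot\mid s)$ maximizes
$$\mathbb E_{a\sim\pi(\cdot\mid s)}[A^{\pi_k}(s,a)]-\lambda_k\operatorname{TV}(\pi,\pi_k)(s).$$
Comparing it with $\pi_k$ and with a greedy action gives
$$f_k\ge\lambda_kv_k,\qquad f_k(s)\ge\max_aA^{\pi_k}(s,a)-\lambda_k .$$
The Bellman equations imply
$$V^{\pi_{k+1}}-V^{\pi_k}=(I-\gamma P^{\pi_{k+1}})^{-1}f_k\ge f_k\ge0 .$$
Therefore $\Delta_{k+1}\le\Delta_k$. Moreover,
$$V^*(s)-V^{\pi_{k+1}}(s)\le V^*(s)-\max_aQ^{\pi_k}(s,a)+\lambda_k\le\gamma\Delta_k+\lambda_k .$$

We next define $p_k$, using a matrix form of the coupling argument in [5]. For any two policies $\pi_k$ and $\pi_{k+1}$, let
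$$\underline P(s,s')=\sum_a\min\{\pi_k(a\mid s),\pi_{k+1}(a\mid s)\}\,P(s'\mid s,a),$$
$$e_k^\top=h\rho_0^\top(I-\gamma\underline P)^{-1},\qquad p_k=\frac1h\langle e_k,v_k\rangle .$$
Expanding the inverse as a power series shows that $0\le e_k\le\min\{d^{\pi_k},d^{\pi_{k+1}}\}$. Since $(I-\gamma\underline P)\mathbf 1=h\mathbf 1+\gamma v_k$, we also have
$$\|e_k\|_1=1-\gamma p_k .\tag{3}$$
Combining (3) with $hp_k\le\|e_k\|_1$ gives $p_k\le1$. Finally, by Lemma 1,
$$G_k-G_{k+1}=\frac1h\langle d^{\pi_{k+1}},f_k\rangle\ge\frac{\lambda_k}h\langle e_k,v_k\rangle=\lambda_kp_k .\qquad∎$$

### A.2 Proof of Lemma 3

For $j<0$ we have $q_j=0$. For $j\ge0$ we have $q_j\le d^{\pi_j}-e_j$, so (3) gives $\|q_j\|_1\le\gamma p_j$. Also, since $0\le v_k\le1$,
$$\langle d^{\pi_k},v_k\rangle\le\langle e_k,v_k\rangle+\|d^{\pi_k}-e_k\|_1=hp_k+\gamma p_k=p_k .$$
Telescoping gives $d^{\pi_{k-i}}\le d^{\pi_k}+\sum_{j=1}^iq_{k-j}$. Take the inner product with $v_k$ and average over $i\sim\nu$ to obtain the first inequality. The second follows from $\langle q_{k-j},v_k\rangle\le p_{k-j}$. ∎

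### A.3 Proof of Theorem 1

Let $\theta=M\delta/m$, so that $\theta\ge\delta$. For $k\ge0$, define
$$p_k'=p_k+\theta\,\mathbf 1\{\lambda_k=0\},\qquad \tilde p_k=\min\{p_k',\theta\},$$
and set $p'_k=0$ for $k<0$.

For every $k\ge0$ we have $\delta\le\sum_j\bar\nu_jp'_{k-j}$. This follows from Lemma 3 if $\lambda_k>0$, and from $p_k'\ge\theta$ otherwise. The inequality remains true when each summand is truncated at $\delta$. Summing over $k<K$ gives
$$K\delta\le\sum_{k<K}\sum_{j=0}^{M-1}\min\{\delta,\bar\nu_jp_k'\}\le\sum_{k<K}\min\{M\delta,mp_k'\}=m\sum_{k<K}\tilde p_k .\tag{4}$$

Consider $\Phi_k=G_k+\theta\Delta_k$, and note that $(1+\theta)G_k\le\Phi_k\le(1+\theta)\Delta_k$. Since $\lambda_k\tilde p_k\le\lambda_kp_k$ and $\tilde p_k\le\theta$, Lemma 2 gives
$$\Phi_k-\Phi_{k+1}\ge\tilde p_k(\lambda_k+\Delta_k-\Delta_{k+1})\ge h\tilde p_k\Delta_k\ge\frac{h\tilde p_k}{1+\theta}\,\Phi_k .$$
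Iterating and applying (4), we obtain
$$G_K\le\frac{\Phi_K}{1+\theta}\le\Delta_0\exp\left(-\frac{h\delta K}{m(1+\theta)}\right).$$
Since $m(1+\theta)=m+M\delta$, this is the stated bound. ∎

### A.4 Proof of Theorem 2

Fix $k_0$ with $\Delta=\Delta_{k_0}>0$, and suppose that $\Delta_{k_0+T}>\Delta/2$. Consider the updates $k_0\le k<k_0+T$. Call such an update *fast* if $\lambda_k\le h\Delta/4$, and *slow* otherwise.

By Lemma 2, each fast update reduces $\Delta_k$ by at least $h\Delta/4$. There are therefore at most $2H$ fast updates. Over the whole interval, neither the return nor the value of any state can increase by more than $\Delta$. Lemma 2 then gives
$$\sum_{k\text{ slow}}v_k(s)\le4H\quad\text{for all }s,\qquad\sum_{k\text{ slow}}p_k\le4H .$$
Since $p_k\le1$, the sum of $p_k$ over the entire interval is at most $6H$.

At least $T-M-2H$ slow updates have $k\ge k_0+M-1$, and each uses the full radius. Sum the first inequality of Lemma 3 over these updates. Only vectors $q_l$ with $l$ in the interval appear. The coefficient of $q_l(s)$ is at most
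$$\sum_{j\ge1:\ l+j\text{ slow}}\bar\nu_j\,v_{l+j}(s)\le\sum_{j=1}^{\lceil4H\rceil}\bar\nu_j ,$$
because $\bar\nu_j$ is nonincreasing and the numbers $v_{l+j}(s)$ lie in $[0,1]$ and sum to at most $4H$. Using $\|q_l\|_1\le p_l$ and $\lceil4H\rceil+1\le6H$, we find
$$\delta(T-M-2H)\le6H\,m_{\lceil4H\rceil+1}\le36Hm_H .$$
Since $M\delta\le1$, it follows that $T\le39Hm_H/\delta$. One further update halves the error, and $1\le Hm_H/\delta$. ∎

### A.5 Proof of Theorem 3

We prescribe deterministic policies $\pi_0,\dots,\pi_K$ and show that (1) must follow them. It is convenient to use costs, which are negated rewards, and to write $U_k=-V^{\pi_k}$.

**Parameters.** The assumptions imply that the expression inside the floor defining $R$ is at least $m_W/(3\delta)\ge M$. Hence
$$R\ge M,\qquad R\ge\frac{m_W}{6\delta}.\tag{5}$$
Choose $\sigma$ with $0<\gamma-\sigma<h/(4W)$, and set
$$L=2W-1,\qquad\xi=W(1-\sigma),\qquad\kappa=\frac h{1-\xi}.$$
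These choices give
$$h<1-\sigma<\tfrac54h,\qquad\sigma>\tfrac34,\qquad\xi<\tfrac14,\qquad\xi+Lh<3Wh,\qquad h<\kappa<1.$$
For integers $t\ge0$, define
$$D_t=\sigma^{\lfloor t/R\rfloor},\qquad u_t=(1-\sigma)D_t,\qquad b_t=Wu_t=\xi D_t .$$
Note that $u_t>hD_t$ and $D_{t+R}=D_t-u_t$.

Let $t^*$ be the smallest $k$ with $hD_k<u_t/2$. Since $hD_{t+R}>\frac34hD_t>u_t/2$, we have $t^*>t+R$.

**States.** There are four types:

- clocks $z_0,\dots,z_K$;
- roots $x_0,\dots,x_{R-1}$;
- branch states $g_{t,i}$, for $0\le t<K+R$ and $1\le i\le L$, where $g_{t,L}$ is the decoy of branch $t$ and the others are its gates;
- padding states $y_0,\dots,y_{K-1}$.

**Actions and prescribed policies.** The action $\mathsf{exit}(k,c)$ has cost $c$ and moves to $z_k$. A state *switches at update $k$* if its actions under $\pi_k$ and $\pi_{k+1}$ differ. Only switches with $0\le k<K$ are carried out, and a state keeps its action unless a rule below changes it.

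1. *Dormant states.* Under $\pi_k$, the clock $z_t$ is dormant if $k<t$, and $g_{t,i}$ is dormant if $k\le t-R-i$. A state that is dormant under $\pi_0$ starts with $\mathsf{exit}(0,1)$. If it is dormant under both $\pi_k$ and $\pi_{k+1}$, and $D_{k+1}<D_k$, it switches to $\mathsf{exit}(k,D_{k+1})$ at update $k$.

2. *Clocks.* The state $z_0$ always plays $\mathsf{exit}(0,0)$. For $t\ge1$, the state $z_t$ switches to $\mathsf{exit}(t-1,0)$ at update $t-1$.

3. *Open branches.* For $t-R-i<k\le t$, the state $g_{t,i}$ plays a *forward* action under $\pi_k$. At a gate, this action costs $hb_t$ and moves to $g_{t,i+1}$. At the decoy it costs $\kappa b_t$, stays in place with probability $(1-\kappa)/\gamma$, and otherwise moves to $z_{\max(t-R-L,0)}$.

4. *Abandoned branches.* The gate $g_{t,i}$ switches to $\mathsf{exit}(t,(L-i)u_t/2)$ at update $t$, and to $\mathsf{exit}(t^*,0)$ at update $t^*$. For $0\le j<W$, the decoy switches to $\mathsf{exit}(t+j,(W-1-j)u_t)$ at update $t+j$.

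5. *Roots.* For each branch $t\equiv l\pmod R$, the root $x_l$ has an action $\mathsf{enter}(t)$. It costs $D_t-\gamma b_t$ and moves to $g_{t,1}$. The root plays it under $\pi_k$ for $t-R<k\le t$.

6. *Padding states.* The state $y_t$ starts with a self-loop of cost $hu_t$, and switches to $\mathsf{exit}(t,0)$ at update $t$.

The actions available at a state are those that it plays under some $\pi_k$, together with $\mathsf{exit}(K,0)$. Copies of this last action can be added to equalize the action sets. All costs lie in $[0,1]$. Every state can reach $z_0$ at zero cost, so $V^*=0$.

**Values.** The clock $z_t$ has cost-to-go zero under $\pi_k$ when $k\ge t$. The Bellman equations then give the following values.

| State | Range of $k$ | $U_k$ |
|---|---|---|
| Any dormant state | while dormant | $D_k$ |
| $z_t$ | $k\ge t$ | $0$ |
| $g_{t,i}$ | $t-R-i<k\le t$ | $b_t$ |
| Gate $g_{t,i}$ | $t<k\le t^*$ | $(L-i)u_t/2$ |
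| Gate $g_{t,i}$ | $k>t^*$ | $0$ |
| Decoy $g_{t,L}$ | $k>t$ | $(W-k+t)_+\,u_t$ |
| $x_l$, with $t\equiv l \pmod R$ | $t-R<k\le t$ | $D_t$ |
| $y_t$ | any | $u_t\mathbf 1\{k\le t\}$ |

Each $U_k(s)$ is nonincreasing in $k$, and $\Delta_0=1$. We also have
$$U_k(s)\le D_k\quad\text{for all }s\text{ and }k.\tag{6}$$
This is immediate except in abandoned branches. There the values vanish for $k>t^*$, while for $t<k\le t^*$,
$$D_k\ge\sigma D_{t^*-1}\ge\frac{\sigma u_t}{2h}>\tfrac38D_t>b_t .$$

**Advantages.** Let $S_k$ be the set of states that switch at update $k$. We claim that, for $0\le k<K$:

- at a state in $S_k$, the new action is the unique greedy action and has advantage greater than $hD_k$;
- at any other state, every action has advantage at most $hD_k$.

The advantage of an action with cost $c$ is $U_k(s)-c-\gamma\,\mathbb E[U_k(s')]$. The current action has advantage zero. We check the other actions in three groups.

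*Actions adopted after update $k$, and $\mathsf{exit}(K,0)$.* Every successor of such an action is dormant under $\pi_k$. By (6), its advantage is at most $D_k-\gamma D_k=hD_k$.

*Actions adopted at update $k$.* Each has advantage greater than $hD_k$:

- A dormant state under rule 1, a root, or a padding state has advantage $u_k$.
- The clock $z_{k+1}$ has advantage $D_k$.
- A gate adopting its forward action has advantage $D_k-b_t>\frac34D_k$.
- A decoy adopting its forward action has advantage $\kappa(D_k-b_t)>\kappa(1-\xi)D_k=hD_k$. Here $D_t<D_k$ because $t>k+R$.
- A gate at update $k=t$ has advantage $b_t-(L-i)u_t/2\ge u_t$.
- A decoy at update $k=t+j$ has advantage $u_t>hD_t\ge hD_k$.
- A gate at update $k=t^*$ has advantage at least $u_t/2>hD_k$.

*Actions abandoned before update $k$.* At a state with $U_k=0$, no action has positive advantage. This covers padding states, and gates with $k>t^*$. The other cases are as follows.

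- An abandoned exit leads to a clock of value zero, and its cost is an earlier value of $U(s)$. Its advantage is therefore at most zero.
- The forward action of an abandoned decoy has advantage $\kappa(U_k(g_{t,L})-b_t)\le0$.
- For $t<k\le t^*$, we have $U_k(g_{t,i})\le b_t$. The forward action of this gate thus has advantage at most
$$\gamma\big(U_k(g_{t,i})-U_k(g_{t,i+1})\big)\le u_t/2 .$$
For $k<t^*$, this is at most $hD_k$. For $k=t^*$, the new exit has total cost zero and is strictly better than the forward action, which has positive cost.
- Consider $\mathsf{enter}(t)$ for $t<k\le t^*$. We have $U_k(g_{t,1})=b_t-u_t$, including when $W=1$. The action has total cost $D_t-\gamma u_t$, while the root has cost-to-go at most $D_t-u_t$. Its advantage is negative.
- Consider $\mathsf{enter}(t)$ for $k>t^*$. The root has cost-to-go at most $D_k<u_t/(2h)<\frac58D_t$. The immediate cost of the action exceeds $\frac34D_t$, so its advantage is again negative.

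This proves the claim.

**Uniqueness of the update.** Suppose that $\mu_k>0$ and $\mu_k(S_k)=\delta$. Let $\alpha(s)=\max_aA^{\pi_k}(s,a)$, and choose $\lambda$ with $hD_k<\lambda<\min_{s\in S_k}\alpha(s)$.

For a feasible $\pi$, write $v(s)=\operatorname{TV}(\pi,\pi_k)(s)$. Since $\pi_k$ is deterministic, $v(s)$ is the probability assigned to other actions. The objective in (1) is therefore at most
$$\sum_s\mu_k(s)v(s)\alpha(s)\le\lambda\delta+\sum_s\mu_k(s)v(s)\big(\alpha(s)-\lambda\big)\le\sum_{s\in S_k}\mu_k(s)\alpha(s).$$
The prescribed policy attains this bound. Equality forces $v=\mathbf 1_{S_k}$ and the greedy action on $S_k$. Hence $\pi_{k+1}$ is the unique solution.

**Initial distribution.** It remains to choose $\rho_0>0$ so that $\mu_k(S_k)=\delta$ for all $k<K$. Put mass $w$ on each root and mass $\omega_t$ on $y_t$. Spread a total mass $\zeta$ uniformly over the branch states and $z_1,\dots,z_K$. Put the remainder on $z_0$. Since $\mu_k$ is linear in $\rho_0$, we can compute the contributions separately.

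Clocks $z_j$ with $j\le k$ do not belong to $S_k$. Consequently, the mass on $z_0$ contributes nothing to $\mu_k(S_k)$, and the padding states contribute exactly $\omega_k$. The mass $\zeta$ contributes some $\zeta_k\in[0,\zeta]$.

Under any of the policies in $\mu_k$, a trajectory from a root enters one open branch. A unit of initial mass gives visitation $h$ to the root, $h\gamma^i$ to gate $i$, and $h\gamma^L/\kappa=\gamma^L(1-\xi)$ to the decoy. The rest goes to clocks with index at most $k$.

The branches entered under these policies have $k-M<t<k+R$. None has a dormant state under $\pi_k$, and none has $t^*=k$, since $t^*>t+R$ and $R\ge M$. The visited states in $S_k$ are therefore:

- the root $x_{k\bmod R}$;
- the gates of branch $k$;
- the decoys of branches $k-j$, for $0\le j\le\min(k,W-1)$.

Because $R\ge M$, branch $k-j$ is entered under $\pi_{\max(k-i,0)}$ exactly when $i\ge j$. It has weight $\bar\nu_j$ in the mixture. The roots thus contribute $w(\hat m-\chi_k)$, where
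$$\hat m=1-\gamma^L+\gamma^L(1-\xi)m_W,\qquad\chi_k=\gamma^L(1-\xi)\sum_{k<j<W}\bar\nu_j .$$

For $0<\zeta<\delta/2$, set
$$w=\frac{\delta-2\zeta}{\hat m},\qquad\omega_k=w\chi_k+2\zeta-\zeta_k>0 .$$
Then $\mu_k(S_k)=w(\hat m-\chi_k)+\zeta_k+\omega_k=\delta$, as required.

We check that these masses sum to less than one. Since $\gamma^L(1-\xi)\ge1-Lh-\xi$, we have
$$(1-3Wh)m_W<\hat m\le m_W .$$
Since $\bar\nu_j$ is nonincreasing, $\sum_{j<W}j\bar\nu_j\le\frac{W-1}2m_W$. This gives $\sum_k\chi_k\le\frac{W-1}2\hat m$. The total mass assigned outside $z_0$ is therefore at most
$$\frac{R\delta}{\hat m}+\frac{(W-1)\delta}2+(2K+1)\zeta .$$
By the definition of $R$, the first two terms sum to strictly less than one. For small $\zeta$, we obtain a distribution of full support. By induction on $k$, the updates (1) follow the prescribed policies.

**Final error.** Under $\pi_K$, every root has cost-to-go at least $\sigma^{K/R+1}$. By (5) and $\hat m\le m_W$,
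$$G_K\ge Rw\,\sigma^{K/R+1}\ge\frac16\Big(1-\frac{2\zeta}\delta\Big)\sigma^{K/R+1}.$$
Since $\gamma/6\ge2/15>1/8$, choosing $\sigma$ close enough to $\gamma$ and then $\zeta$ small enough completes the proof. ∎

### A.6 Proof of Lemma 4

Suppose that the claim fails for a sequence of tolerances tending to zero. By compactness, a subsequence of the corresponding runs converges to a run $\hat\pi_0,\dots,\hat\pi_K$ with $\hat\pi_0=\pi_0$. Advantages and state distributions are continuous in the policy, so each limiting update is feasible.

Let $\pi$ be feasible for the limiting problem at update $k$. For $0<c<1$, the policy $(1-c)\pi+c\hat\pi_k$ is strictly feasible. It is therefore feasible for all sufficiently late runs in the subsequence. Taking the limit along the subsequence and then letting $c\to0$ shows that $\hat\pi_{k+1}$ is optimal.

Uniqueness now gives $\hat\pi_k=\pi_k$ for all $k\le K$. The final errors converge to a value of at least $\frac18\gamma^{K/R}$, which is a contradiction. ∎

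### A.7 Proof of Corollary 1

A one-state MDP shows that $K(\eta)\ge1$ for $\eta<1$. Applying Theorem 3 with $K=K(\eta)$, together with Theorem 1, gives
$$R\,\frac{\ln(1/(8\eta))}{\ln(1/\gamma)}\le K(\eta)\le\left\lceil\frac{m+M\delta}{h\delta}\ln\frac1\eta\right\rceil .\tag{7}$$
For the first statement, take $W=M$. Then $R=(1-o(1))m/\delta$ and $\ln(1/\gamma)=(1+o(1))h$, so the two sides of (7) agree asymptotically.

For the second statement, the upper bound follows from Theorem 2 and $G_K\le\Delta_K$. For the lower bound, take $W=\min\{M,\lfloor H/5\rfloor\}$. Then $m_W\ge m_H/10$, and (5) gives $R\ge m_H/(60\delta)$. Substitute this into (7), using $\ln(1/\gamma)\le5h/4$ and $\ln(1/(8\eta))\ge\frac14\ln(1/\eta)$. ∎

### A.8 Proof of Theorem 4

The penalized objective separates over states. Its maximizers are therefore unchanged when $\mu_k$ is replaced by $d^{\pi_k}$, since both have full support. After this replacement, Definition 2 is exactly the Lagrangian optimality condition for (1) with $M=1$. This proves existence and the description of the iterates.

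Equation (3) holds for any pair of policies. Together with $e_j\le d^{\pi_j}$, it gives
$$\operatorname{TV}(d^{\pi_{j+1}},d^{\pi_j})\le\gamma p_j\le\frac\gamma h\langle d^{\pi_j},v_j\rangle\le\frac{\gamma\delta}h ,$$
which is the visitation bound of [6]. By the triangle inequality and convexity, $\operatorname{TV}(d^{\pi_{k+1}},\mu_k)\le\gamma m\delta/h$. Lemma 1 now yields
$$J(\pi_{k+1})-J(\pi_k)\ge\frac1h\langle\mu_k,f_k\rangle-\frac{2\|f_k\|_\infty}h\operatorname{TV}(d^{\pi_{k+1}},\mu_k),$$
and (2) follows. ∎

### A.9 Proof of Lemma 5

For any $x>1/2$, the Cauchy–Schwarz inequality gives
$$x-m\le\sum_i\nu_i(x-i-1)_+\le\Big(\frac1B\sum_{j\ge1}(x-j)_+^2\Big)^{1/2}.\tag{8}$$
By convexity, the sum under the square root is at most
$$\int_{1/2}^\infty(x-y)_+^2\,dy=\frac{(x-1/2)^3}3 .$$
Taking $x=\frac12+\frac{4B}3$ gives $m\ge\frac12+\frac{4B}9$. For $B\ge3$, it follows that
$$m^2-B\ge\frac{16}{81}\Big(B-\frac94\Big)\Big(B-\frac9{16}\Big)>0 .$$
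For $B=2$, taking $x=3$ in (8) gives $m\ge3-\sqrt{5/2}>\sqrt2$.

Finally, let $M=\lceil4B/3\rceil$ and $\nu_i\propto M-i$. Then
$$\sum_i\nu_i^2=\frac{2(2M+1)}{3M(M+1)}\le\frac4{3M}\le\frac1B,\qquad m=\frac{M+2}3 .$$
These weights are admissible, and $m/B\to4/9$. ∎
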